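# The number of iterations in local linear smooth backfitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case number of iterations of the local linear smooth backfitting algorithm of Hiabu, Mammen and Meyer, for covariates in the unit cube, a symmetric kernel and a common bandwidth $h$. Consider samples of $d\le 1/h$ covariates that are evenly spread along each axis and have a well-conditioned covariance matrix. The worst-case number of cycles needed to halve the error is of exact order $d^2h^{-4}$, and the best order of updates saves a factor of exact order $d$. Next fix $d$, let $h\asymp n^{-1/5}$, and suppose that the marginal densities are bounded above and below and that the joint density is bounded in $L^q$, $1<q\le\infty$. The worst case is then $h^{-\alpha+o(1)}$ with $\alpha=\max\{1,6/q-2\}$, both for the cyclic and for the best order. For twice continuously differentiable components and bounded error variance, the same exponent determines how many cycles guarantee consistent estimation of the components.

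## 1 Introduction

This paper concerns the additive model
$$E[Y_i\mid X_i]=m_0+m_1(X_{i1})+\dots+m_d(X_{id}),\qquad i=1,\dots,n,\tag{1}$$
with $d\ge2$ and $X_i\in(0,1)^d$. The local linear smooth backfitting estimator of Mammen, Linton and Nielsen (1999) is computed by iteration. For regular design densities that are bounded away from zero and infinity, they showed that the contraction factor stays bounded away from one as $n\to\infty$.

Hiabu, Mammen and Meyer (2022), building on Mammen et al. (2001), wrote the estimator as an orthogonal projection. From this they derived a new algorithm, which updates the functions and their slopes one at a time. Their Lemma 3 gives geometric convergence for every sample that covers each axis at the scale of the bandwidth and does not lie in a hyperplane. No design density is needed. The speed is expressed through a product of $2d$ gaps between subspaces, which are shown to be positive but are not estimated.

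We determine how far this convergence result can be improved. There are three results.

1. Let the sample be evenly spread along each axis, let its covariance matrix be well conditioned, and let $dh\le1$. Then $Cd^2h^{-4}$ cycles halve the error, and this order is attained with exactly uncorrelated covariates. A random order of updates saves a factor $d$. In the worst case no order saves more (Theorem 1).
2. Let $d$ be fixed and $h\asymp n^{-1/5}$. If the marginal densities are bounded above and below and the joint density is in $L^q$, $q>1$, the sharp worst-case exponent of $1/h$ drops from $4$ to $\max\{1,6/q-2\}$ (Theorem 2).
3. In the same setting the slowness has a statistical cost. If the algorithm is started at zero and the number of cycles has a smaller exponent, its output can be inconsistent for a linear regression function, although its limit is consistent (Theorem 3).

The next section describes the algorithm. Section 3 treats a given sample and Section 4 treats random designs.

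Backfitting was studied as a Gauss–Seidel method, and related to concurvity, by Buja, Hastie and Tibshirani (1989). Huang and Yu (2019) connect smooth backfitting with that framework. Jiang, Fan and Fan (2010) report that backfitting fails to converge for highly correlated covariates and propose a different estimator.

The Hilbert space arguments below use known ideas. The product bound goes back to Smith, Solmon and Wagner (1977). Proposition 1 is a simple form of results of Xu and Zikatanov (2002) and Griebel and Oswald (2012). The factor $d^2$ in our lower bound for the cyclic order comes from the equicorrelated example of Sun and Ye (2021). Proposition 3 uses the numerical range argument of Delyon and Delyon (1999); see also Badea and Seifert (2016).

To apply such general results one needs a bound for the components in terms of their sum. For additive models this bound is usually assumed (Wahl, 2014), derived from a Gaussian structure (Guo and Zhang, 2019), or derived from two-sided bounds on the joint density (Stone, 1985; Jirak, Meister and Rohde, 2026; Ferrere, Gamboa and Loubes, 2026). For the designs considered here it can fail in the population. It is restored by smoothing, and the main task is to find how its constant depends on $h$. We know of no earlier sharp bound of this kind. For random designs the main tool is an anti-concentration inequality for additive functions, Lemma 3.

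## 2 Smooth backfitting as a sequence of projections

We make the following assumption throughout.

**(A1)** The kernel $\kappa$ is a symmetric continuous probability density on $\mathbb R$ that is positive exactly on $(-1,1)$. The bandwidth satisfies $0<h\le1/2$.

For $u,x\in(0,1)$ put
$$k_h(u,x)=\kappa\Big(\frac{u-x}h\Big)\Big/\int_0^1\kappa\Big(\frac{u-v}h\Big)dv .$$
The estimator minimizes
$$\frac1n\sum_{i=1}^n\int_{(0,1)^d}\Big\{Y_i-f_0-\sum_{j=1}^d\big(a_j(x_j)+b_j(x_j)(X_{ij}-x_j)\big)\Big\}^2\prod_{j=1}^dk_h(X_{ij},x_j)\,dx$$
over constants $f_0$, centred levels $a_j$ and slopes $b_j$.

We write the semi-norm of Hiabu et al. (2022) as an $L^2$ norm. Keep the sample fixed, draw $I$ uniformly from $\{1,\dots,n\}$ and put $U_j=X_{Ij}$. Given $I$, draw $Z_1,\dots,Z_d$ independently with densities $k_h(U_j,\cdot)$. Let $E_n$, $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ be the expectation, inner product and norm of this experiment. The norm of $L^2(0,1)$ is $\|\cdot\|$. Put
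$$[a,b]_j=a(Z_j)+b(Z_j)(U_j-Z_j),\qquad j'=j+d .$$
Let $\mathcal H_0$ be the space of constants. For $1\le j\le d$ define the following spaces of square integrable variables:
$$\mathcal H_j=\{[a,0]_j:E_na(Z_j)=0\},\qquad \mathcal H_{j'}=\{[0,b]_j\},\qquad \mathcal B_j=\mathcal H_0+\mathcal H_j+\mathcal H_{j'} .$$
The estimator $\hat m$ is the orthogonal projection of $Y=Y_I$ onto $\mathcal H_{add}=\mathcal H_0+\dots+\mathcal H_{2d}$.

The notation $f=f_0+\dots+f_{2d}$ always means that $f_k\in\mathcal H_k$. For $1\le j\le d$ we identify $[a,0]_j$ with the function $a$. We call the sample *stable* if there is a finite $K$ such that $\sum_k\|f_k\|_n\le K\|f\|_n$ for all such decompositions. Then $\mathcal H_{add}$ is closed, $\hat m$ exists and components are unique. Stability will be proved where it is needed.

Let $\mathcal P_k$ be the orthogonal projection onto $\mathcal H_k$.

> **Algorithm 1** (Hiabu et al., 2022). Start from any element of $\mathcal H_{add}$, by default zero. In each cycle, for $k=0,\dots,2d$ in turn, replace the current component $f_k$ by $\mathcal P_k(Y-\sum_{l\ne k}f_l)$. The result after $r$ cycles is $\hat m^{[r]}$.

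One cycle maps the error $e=\hat m-\hat m^{[r]}$ to $Qe$, where $Q=(1-\mathcal P_{2d})\cdots(1-\mathcal P_0)$. Let $s_k\in\mathcal H_k$ be the change made to the $k$th component in this cycle. Then $e-s_0-\dots-s_k$ is orthogonal to $\mathcal H_k$. Hence, for every $f=f_0+\dots+f_{2d}$,
$$\|e\|_n^2-\|Qe\|_n^2=\sum_k\|s_k\|_n^2,\qquad \langle e,f\rangle_n=\sum_l\langle s_l,f_l+\dots+f_{2d}\rangle_n .\tag{2}$$

We measure speed in two ways.

* $N$ is the smallest number of *cycles* that halves every error, so that $\|Q^Ne\|_n\le\|e\|_n/2$ for all $e\in\mathcal H_{add}$.
* An *update* subtracts from the error its projection onto a closed subspace of one of the $\mathcal B_j$. We let $N^*$ be the smallest number such that every $e\in\mathcal H_{add}$ can be halved by $N^*$ updates, which may be chosen with knowledge of $e$.

Clearly $N^*\le(2d+1)N$. A lower bound for $N^*$ applies to cyclic, random and greedy orders, and to separate or joint updates of level and slope. It does not apply to over-relaxation, Krylov methods or direct solvers.

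## 3 Convergence of the algorithm for a given sample

In this section the sample is deterministic and $n$ is arbitrary. We use two conditions, with a constant $B\ge1$.

**(A2)** For every $j$ and every interval $J\subseteq(0,1)$ of length $|J|\ge h/20$,
$$B^{-1}|J|\le n^{-1}\#\{i:X_{ij}\in J\}\le B|J| .$$

**(A3)** The eigenvalues of the empirical covariance matrix of $X_1,\dots,X_n$ lie in $[B^{-1},B]$.

The positive constants $c,C$ of this section depend only on $\kappa$ and $B$.

**Theorem 1.** *Assume (A1), $d\ge2$ and $dh\le1$.*

*(i) Every sample satisfying (A2) and (A3) is stable and has $N\le Cd^2h^{-4}$ and $N^*\le Cd^2h^{-4}$.*

*If $B$ exceeds an absolute constant, both bounds are attained:*

*(ii) There is a sample satisfying (A2) and (A3), with exactly uncorrelated covariates, for which $N\ge cd^2h^{-4}$.*

*(iii) There is a sample satisfying (A2) and (A3) for which $N^*\ge cd^2h^{-4}$.*

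*Remark 1.* In the worst case Algorithm 1 therefore needs order $d^3h^{-4}$ updates, while the best order needs $d^2h^{-4}$. The proof shows that uniformly random choices of $k$ attain the latter bound in mean square.

*Remark 2.* Lemma 3 of Hiabu et al. (2022) is stated in terms of
$$V=1-\prod_{k=0}^{2d-1}\gamma^2(\mathcal H_k,\mathcal H_{k+1}+\dots+\mathcal H_{2d}),$$
where $\gamma(L_1,L_2)$ is the distance from the unit sphere of $L_1$ to $L_2$. For the sample in (ii) we will see that $1-V\le(Ch^4)^{d-1}$. The number of cycles guaranteed by $V$ is thus exponential in $d$, while the true number is quadratic. The example also shows that uncorrelated covariates do not make $V$ small, contrary to what Remark 3 of that paper suggests.

The proof uses two propositions on projections, which are proved in Appendix B. In the second one all spaces are complexified.

**Proposition 1.** *(a) If $\sum_l\|f_l+\dots+f_{2d}\|_n^2\le K\|f\|_n^2$ for all $f=f_0+\dots+f_{2d}$, then $N\le3K$.*

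*(b) If $\sum_k\|f_k\|_n^2\le K\|f\|_n^2$ for all such $f$, then the average of $\|f-\mathcal P_kf\|_n^2$ over $k$ is at most $\{1-1/((2d+1)K)\}\|f\|_n^2$. In particular $N^*\le3(2d+1)K$.*

**Proposition 2.** *Let the sample be stable, $|z|=1$ and $f=f_0+\dots+f_{2d}$. Suppose that*
$$\Big|\sum_{k=0}^{2d}\Big\langle f-(1-z)\sum_{l>k}f_l,\;y_k\Big\rangle_n\Big|\le\delta\|y\|_n\quad\text{for all }y=y_0+\dots+y_{2d}.\tag{3}$$
*Then $\sum_k\|f_k\|_n^2\le4N\delta^2$.*

The next lemma shows that $\|\cdot\|_n$ contains a penalty on second derivatives. It is proved in Appendix A.

**Lemma 1.** *Assume (A1) and (A2). There is a linear space $\mathcal S_h\subset C^2[0,1]$ of dimension at most $C/h$, depending only on $h$, such that the following holds for every $j$.*

*(i) $c(\|a\|^2+h^2\|b\|^2)\le\|[a,b]_j\|_n^2\le C(\|a\|^2+h^2\|b\|^2)$.*

*(ii) $\|[g,g']_j-g(U_j)\|_n\le Ch^2\|g''\|$ for $g\in C^2[0,1]$.*

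*(iii) For all $a,b\in L^2(0,1)$ there is $g\in\mathcal S_h$ with*
$$\|a-g\|^2+h^2\|b-g'\|^2+h^4\|g''\|^2\le C\,E_n\operatorname{Var}([a,b]_j\mid I).$$

We fix notation for the rest of the paper. Given $f=f_0+\dots+f_{2d}$, write
$$\xi_j=f_j+f_{j'}=[a_j,b_j]_j,\qquad v_j=E_n\operatorname{Var}(\xi_j\mid I),$$
and let $g_j$ be the function from Lemma 1(iii). The $\xi_j$ are independent given $I$. Together with Lemma 1 this gives
$$\sum_jv_j\le\|f\|_n^2,\qquad \|\xi_j-g_j(U_j)\|_n+h^2\|g_j''\|\le C\sqrt{v_j}.\tag{4}$$
Lemma 1 and the interpolation inequality $h\|g'\|\le C(\|g\|+h^2\|g''\|)$ also give
$$\|f_{j'}\|_n\le C(\|f_j\|_n+\sqrt{v_j}).\tag{5}$$

**Lemma 2.** *Assume (A1), (A2) and stability. Then $\sum_{j=1}^d\|f_j\|_n\le C\sqrt{N^*}\,\|f\|_n$ for all $f\in\mathcal H_{add}$.*

*Proof.* Halve $f$ repeatedly, each time with $N^*$ updates. This writes $f$ as a series of steps, each of which lies in one of the $\mathcal B_j$. The squared norms of the steps in round $i=0,1,\dots$ sum to at most $4^{-i}\|f\|_n^2$. So the norms of all steps sum to at most $2\sqrt{N^*}\|f\|_n$.

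The semi-norm $y\mapsto\sum_{j=1}^d\|y_j\|_n$ is continuous by stability. On each $\mathcal B_j$ it is at most $C\|y\|_n$ by Lemma 1(i). Applying it to the series proves the lemma. ∎

*Proof of Theorem 1(i).* Put $\beta_j=g_j'(0)$ and $\lambda_j=|\beta_j|+h^{-2}\sqrt{v_j}$. Both $|g_j(u)-g_j(0)-\beta_ju|$ and $|g_j'(u)-\beta_j|$ are at most $\|g_j''\|$. By (4),
$$\xi_j-E_n\xi_j=\beta_j(U_j-E_nU_j)+\rho_j,\qquad\|\rho_j\|_n\le Ch^{-2}\sqrt{v_j}.\tag{6}$$
Lemma 1(iii) gives $\|b_j\|\le C\lambda_j$. Since $f_j=(\xi_j-E_n\xi_j)-(f_{j'}-E_nf_{j'})$, we get
$$\|f_{j'}\|_n\le Ch\lambda_j,\qquad\|f_j\|_n\le C\lambda_j.\tag{7}$$

Let $\Delta=\sqrt d\,h^{-2}\|f\|_n$. By (4) and (6), $\sum_j\|\rho_j\|_n\le C\Delta$. The left sides of (6) sum to $f-E_nf$, so the lower bound in (A3) gives $\sum_j\beta_j^2\le C\Delta^2$. Hence
$$\sum_j\lambda_j^2\le C\Delta^2,\qquad\sum_j\|f_{j'}\|_n\le Ch\sqrt d\,\Delta\le C\Delta .$$
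As $f_0=E_nf-\sum_jE_nf_{j'}$, it follows that $\sum_k\|f_k\|_n^2\le C\Delta^2$. This proves stability and, by Proposition 1(b), the bound for $N^*$.

By the upper bound in (A3), every partial sum of the variables $\beta_j(U_j-E_nU_j)$ has norm at most $C\Delta$. Hence $\|f_l+\dots+f_{2d}\|_n\le C\Delta$ for every $l$. Proposition 1(a) applies with $K=Cd^2h^{-4}$. ∎

In the lower bounds we may suppose that $h$ is below a small constant. Otherwise $d^2h^{-4}$ is bounded, and the sample constructed next has $N,N^*\ge1$.

We will use the elements $\zeta_j=[g,g']_j$ with $g(x)=\cos2\pi x$. They satisfy
$$|\zeta_j-\cos2\pi U_j|\le2\pi^2h^2.\tag{8}$$
Because $\kappa$ is symmetric, $E_n[\zeta_j\mid I]=\bar\zeta(|2U_j-1|)$ for a function $\bar\zeta$ that depends only on $\kappa$ and $h$.

*Proof of Theorem 1(ii).* We first construct the sample. Let $T$ be uniform on $\{(l-\frac12)/n_0:1\le l\le n_0\}$, where $n_0\ge40/h$. Independently, let $(S_1,\dots,S_d)$ be a uniformly chosen row of $d$ non-constant columns of a Sylvester–Hadamard matrix. These signs are symmetric and pairwise independent. The sample lists the equally likely values of
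$$U_j=(1+S_jT)/2,\qquad j=1,\dots,d.$$
Each $U_j$ is uniform on a grid of mesh at most $h/80$, and the $U_j$ are uncorrelated. So (A2) and (A3) hold.

The variable $U_k-\frac12$ is orthogonal to $\mathcal B_j$ for $j\ne k$. Taking inner products in (6) gives $|\beta_k|\le C(|\langle f,U_k-\frac12\rangle_n|+\|\rho_k\|_n)$. Bessel's inequality, (4) and (7) now show that, for this sample,
$$\sum_{j=1}^d\big(\|y_j\|_n^2+h^{-2}\|y_{j'}\|_n^2\big)\le Ch^{-4}\|y\|_n^2\qquad(y\in\mathcal H_{add}).\tag{9}$$

Next we find a nearly common element of the spaces $\mathcal B_j$. The reflection $(U_1,Z_1)\mapsto(1-U_1,1-Z_1)$ preserves the law of this pair and splits $\mathcal B_1$ into even and odd elements. Among the even elements of mean zero and norm one, choose $\eta_1=[a,b]_1$ to maximize the norm of $\bar\eta=E_n[\eta_1\mid I]$. The maximum is attained because this conditional expectation has finite rank. Write $\|\bar\eta\|_n^2=1/(1+\nu)$. Comparison with the standardized version of $\zeta_1$ and (8) show that $0\le\nu\le Ch^4$.

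Put $\eta_j=[a,b]_j$. Since $\bar\eta$ is a function of $T$, we have $E_n[\eta_j\mid I]=\bar\eta$ for all $j$. For $y\in\mathcal B_k$,
$$\langle\eta_k,y\rangle_n=(1+\nu)\langle\bar\eta,y\rangle_n,\qquad\langle\eta_j,y\rangle_n=\langle\bar\eta,y\rangle_n\quad(j\ne k).\tag{10}$$
For even $y$ of mean zero, the first identity is the eigenvalue equation of the maximizer. For odd or constant $y$ both of its sides vanish. The second identity follows from conditional independence.

Apply (6) and (7) to $f=\eta_j$. Here $v_j\le Ch^4$, so $\lambda_j\le C$. The slope component of $\eta_j$ therefore has norm at most $Ch$. The same holds for its constant component, because $E_n\eta_j=0$. Its level component has norm at least $1/2$.

We now apply Proposition 2 with
$$\omega=e^{2\pi i/d},\qquad f=\sum_{j=1}^d\omega^j\eta_j,\qquad z=z_0/|z_0|,\qquad z_0=1+\nu(1-\bar\omega).$$
Then $f_0=0$ and $\sum_k\|f_k\|_n^2\ge d/4$. From $|z_0|^2=1+\nu(1+\nu)|1-\omega|^2$ we get $|z-z_0|\le\nu|1-\omega|^2$. Thus $\nu'=(1-z)/(\bar\omega-1)$ satisfies
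$$|\nu-\nu'|\le2\pi\nu/d,\qquad|\nu'|\le3\nu,\qquad|1-z|\le6\pi\nu/d.$$
By (10), $\langle f,y\rangle_n=\nu\omega^k\langle\bar\eta,y\rangle_n$ for $y\in\mathcal B_k$. Let $A_k$ be the $k$th term of the sum in (3).

* For $k=0$ we have $A_0=0=\nu'\langle\bar\eta,y_0\rangle_n$.
* For $1\le k\le d$, the sum $\sum_{l>k}f_l$ differs from $\sum_{j=k+1}^d\omega^j\eta_j$ by at most $Cdh$ in norm. Also $\sum_{j=k+1}^d\omega^j=(\omega^k-1)/(\bar\omega-1)$. Using (10) and $h\le1/d$,
$$A_k=\{\nu\omega^k-\nu'(\omega^k-1)\}\langle\bar\eta,y_k\rangle_n+O(\nu h)\|y_k\|_n=\nu'\langle\bar\eta,y_k\rangle_n+O(\nu/d)\|y_k\|_n .$$
* For $k>d$ we have $\|\sum_{l>k}f_l\|_n\le Cdh$. Hence $A_k=\nu'\langle\bar\eta,y_k\rangle_n+O(\nu)\|y_k\|_n$.

Summing and using (9),
$$\Big|\sum_kA_k\Big|\le C\nu\big(1+d^{-1/2}h^{-2}+d^{1/2}h^{-1}\big)\|y\|_n\le Ch^2d^{-1/2}\|y\|_n .$$
Proposition 2 gives $d/4\le CNh^4/d$, as claimed. ∎

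For $1\le k<d$ the element $\eta_k-\eta_d$ has no constant component and has squared norm at most $2\nu$. Hence $\gamma^2(\mathcal H_k,\mathcal H_{k+1}+\dots+\mathcal H_{2d})\le8\nu$. This proves the claim in Remark 2.

*Proof of Theorem 1(iii).* For $d<8$, apply Lemma 2 to $\eta_1-\eta_2$ in the preceding sample.

Let $d\ge8$ and $d_1=4\lfloor d/8\rfloor$, so that $d/4\le d_1\le d/2$. We define a random vector $X$ from independent ingredients: $T$ uniform on $(0,1)$, random signs $S_k$, variables $W_l$ uniform on $(-\frac12,\frac12)$, and a uniform random permutation. For $k>d_1$ let $X_k=(1+S_kT)/2$. Let $X_1,\dots,X_{d_1}$ be the following numbers in random order:
$$\frac12\pm W_l\quad\Big(1\le l\le\frac{d_1}4\Big),\qquad\frac12\pm\frac{W_l}2+\frac{\bar\zeta(T)}{8\sqrt d}\quad\Big(\frac{d_1}4<l\le\frac{d_1}2\Big).$$
By (8), $|\bar\zeta|\le2$ and $\operatorname{Var}\bar\zeta(T)\ge1/4$ for small $h$. All marginal densities lie between $1/2$ and $3/2$, and
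$$\sum_{j\le d_1}\Big(X_j-\frac12\Big)=\frac{d_1}{16\sqrt d}\,\bar\zeta(T).\tag{11}$$

Each $X_k$ with $k>d_1$ has variance $1/12$ and is uncorrelated with the other coordinates. The first $d_1$ coordinates are exchangeable, with variance in $[1/24,1/4]$. By (11), the eigenvalue of their covariance matrix in the direction $(1,\dots,1)$ lies in $[2^{-12},2^{-7}]$. Computing the trace shows that the other eigenvalue lies in $[1/24,1/3]$. So a sufficiently large i.i.d. sample satisfies (A2) and (A3) with positive probability. Fix such a sample.

Since $U_j=Z_j+(U_j-Z_j)\in\mathcal B_j$, the variable
$$f=\sum_{j\le d_1}\Big(U_j-\frac12\Big)-\frac{d_1}{16\sqrt d\,(d-d_1)}\sum_{k>d_1}\zeta_k$$
belongs to $\mathcal H_{add}$. By (11), $E_n[f\mid I]=0$. Conditional independence and (8) give $\|f\|_n^2\le Ch^4$. For $j\le d_1$ the component $f_j=Z_j-E_nZ_j$ has norm at least $c$. Lemma 2 yields $cd\le C\sqrt{N^*}h^2$. ∎

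## 4 Asymptotic properties of the algorithm

The examples of Section 3 use exact relations between the covariates. We now ask how much a joint density helps. Fix $d\ge2$ and $1<q\le\infty$. Conditions (A2) and (A3) are replaced by the following assumptions.

**(A4)** The $X_i$ are i.i.d. with a density $p$ on $(0,1)^d$. Its marginals satisfy $B^{-1}\le p_j\le B$, and $\|p\|_{L^q}\le B$.

**(A5)** $n^{1/5}h$ converges to a positive constant.

For the statistical result we add:

**(A6)** The pairs $(Y_i,X_i)$ are i.i.d. and satisfy (1), with $m_j\in C^2[0,1]$, $\int m_jp_j=0$ and $\operatorname{Var}(Y_i\mid X_i)$ bounded.

The joint density need not be positive or continuous, and its support need not be connected. Constants may now also depend on $d$, $q$ and the other fixed parameters. Put
$$\alpha=\max\{1,\,6/q-2\}\in[1,4).$$

**Theorem 2.** *Assume (A1) and (A5).*

*(i) For every $\epsilon>0$, the probability that the sample is stable and $N\le h^{-\alpha-\epsilon}$ tends to one, uniformly over the densities satisfying (A4).*

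*(ii) There is a density $p^{(q)}\in L^q$ with uniform marginals, not depending on $n$, such that for every $\epsilon>0$ we have $N^*\ge h^{-\alpha+\epsilon}$ with probability tending to one.*

Since $N^*\le(2d+1)N$, both $N$ and $N^*$ have worst-case exponent $\alpha$. As $q\downarrow1$ we recover the exponent of Theorem 1. The exponent decreases until $q=2$, where the conditional expectation operators are guaranteed to be Hilbert–Schmidt. Further integrability does not reduce it. We do not determine the factor $h^{o(1)}$.

The numbers $N$ and $N^*$ refer to the worst starting value. The next theorem concerns the default start and data from the model.

**Theorem 3.** *Assume (A1) and (A4)–(A6), let $\epsilon>0$, and start Algorithm 1 at zero.*

*(i) If $r_n\ge h^{-\alpha-\epsilon}$, then $\max_{1\le j\le d}\|\hat m_j^{[r_n]}-m_j\|\to0$ in probability. The same holds for the limit $\hat m$.*

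*(ii) Let $p=p^{(q)}$ and $E[Y_i\mid X_i]=X_{i2}-\frac12$. If $r_n\le h^{-\alpha+\epsilon}$, then $\max_{1\le j\le d}\|\hat m_j^{[r_n]}-m_j\|\ge c$ with probability tending to one.*

In particular, a logarithmic number of cycles is not enough even for a bounded density.

*Remark 3.* The density $p^{(q)}$ is discontinuous and has zeros. Convolve it periodically with a smooth positive kernel that changes it by at most $n^{-2}$ in $L^1$. The marginals stay uniform, the $L^q$ norm does not increase, and the law of the covariate sample changes by at most $1/n$ in total variation. Theorem 2(ii) therefore also holds along a sequence of smooth positive densities, each of which satisfies the design assumption of Hiabu et al. (2022).

We prepare the proofs with three lemmas. Write $\operatorname{osc}g=\sup g-\inf g$, and put
$$\theta_q=\frac{2-q}{q-1}\quad(q<2),\qquad\theta_q=0\quad(q\ge2),\qquad A(\theta)=\frac{2+4\theta}{2+\theta}.$$
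Then $\alpha=A(\theta_q)$, and
$$w^{1+2\theta}=h^4w^{-3}=h^{A(\theta)}\qquad\text{for }w=h^{2/(2+\theta)}.\tag{12}$$

**Lemma 3.** *Let $X$ have a density satisfying (A4) and let $\theta>\theta_q$. There is $c>0$, depending only on $d,q,B,\theta$, with the following property. Let $0<w\le1$ and $G(x)=g_0+\sum_jg_j(x_j)$, with measurable $g_j$ and $\operatorname{osc}g_j\le1$. Suppose that $g_1$ has oscillation one and Lipschitz constant at most $2/w$. Then*
$$\mathbb P(|G(X)|>cw^\theta)\ge cw .$$

*Proof.* We show that if $G$ were small, the discretized components would have bounded Rényi entropies of lower and lower order. This will contradict the Lipschitz property of $g_1$.

We may suppose that $q\le2$ and $g_0=0$. Define $t_0=1$ and $t_{l+1}=t_l/(t_l+q-1)$. Then $1/t_l=\sum_{i=0}^l(q-1)^i$, so $t_l\downarrow2-q$. Fix $L\ge1$ such that $s=t_L$ satisfies $s/(1-s)\le\theta$. Put $\tau=c_0w^{s/(1-s)}$, where $c_0\le1/4$ is chosen below. Let $F$ be the event $|G(X)|\le\tau$, and suppose that
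$$\mathbb P(F^c)\le\tau^{(1-s)/s}=c_0^{(1-s)/s}\,w.\tag{13}$$
It suffices to derive a contradiction.

Let $W_j=\lfloor g_j(X_j)/\tau\rfloor$. Its law $\pi_j$ is supported on at most $3/\tau$ integers, and $|\sum_jW_j|\le d+1$ on $F$. Write $\pi_j=\pi_j'+\pi_j''$, where $\pi_j'(b)=\mathbb P(W_j=b,F)$. For $s\le t\le1$, concavity and (13) give
$$\sum_b\pi_j''(b)^t\le(3/\tau)^{1-t}\,\mathbb P(F^c)^t\le3\tau^{t/s-1}\le3.\tag{14}$$

Let $\mu$ be the product of the marginal laws of $X$, and let $\varphi=p/\prod_jp_j$. Then $\int\varphi^qd\mu\le C_1:=B^{q+d(q-1)}$. Fix $j$ and put
$$\sigma(b)=\mu\Big(\Big|b+\sum_{k\ne j}W_k\Big|\le d+1\Big),\qquad y_b=\int_{\{W_j=b\}}\varphi^q\,d\mu .$$
The event $\{W_j=b\}\cap F$ has $\mu$-measure at most $\pi_j(b)\sigma(b)$. By Hölder's inequality,
$$\pi_j'(b)^q\le y_b\{\pi_j(b)\sigma(b)\}^{q-1}.$$
For each $b$, either $\pi_j(b)\le2\pi_j''(b)$ or $\pi_j(b)\le2\pi_j'(b)$. In the second case the last display gives $\pi_j(b)\le4y_b\sigma(b)^{q-1}$.

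Take $t=t_{l+1}$ with $l<L$, so that $t(q-1)/(1-t)=t_l$. By (14) and Hölder's inequality,
$$\sum_b\pi_j(b)^t\le6+4\sum_by_b^t\sigma(b)^{t(q-1)}\le6+4C_1\Big(\sum_b\sigma(b)^{t_l}\Big)^{1-t}.$$
Subadditivity of $x\mapsto x^{t_l}$ gives
$$\sum_b\sigma(b)^{t_l}\le(2d+3)\prod_{k\ne j}\sum_b\pi_k(b)^{t_l}.$$
So the numbers $R_l=\max_j\sum_b\pi_j(b)^{t_l}\ge1$ satisfy
$$R_0=1,\qquad R_{l+1}\le6+4C_1(2d+3)R_l^{d-1}.$$
Hence $R_L\le C_2$, where $C_2$ depends only on $d,q,B,\theta$.

On the other hand, the range of $g_1$ contains at least $1/(2\tau)$ of the intervals $[b\tau,(b+1)\tau)$. The preimage of each has Lebesgue measure at least $w\tau/2$. Thus
$$R_L\ge\frac1{2\tau}\Big(\frac{w\tau}{2B}\Big)^s=\frac12(2B)^{-s}c_0^{\,s-1}.$$
This exceeds $C_2$ if $c_0$ is small enough. ∎

**Lemma 4.** *Assume (A1), (A4) and (A5), and let $\epsilon>0$. With probability tending to one, uniformly in $p$, condition (A2) holds with $2B$ in place of $B$, and*
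$$\sum_k\|f_k\|_n^2\le h^{-\alpha-\epsilon}\|f\|_n^2\qquad\text{for all }f=f_0+\dots+f_{2d}.$$

*Proof.* The first claim follows from the Dvoretzky–Kiefer–Wolfowitz inequality.

Consider the sets $\{|G|>\tau\}$, where $\tau>0$ and $G(x)=g_0+\sum_jg_j(x_j)$ with $g_j\in\mathcal S_h$. Each is a union of two positivity sets from a linear space of dimension at most $C/h$. So the class cuts out at most $(n+1)^{C/h}$ subsets of any $n$ points. By the Vapnik–Chervonenkis inequality, the empirical and true probabilities of all these sets differ by at most $t$, except with probability $8(n+1)^{C/h}e^{-nt^2/32}$ (Devroye, Györfi and Lugosi, 1996, Chapters 12 and 13). For $t=h^{3/2}$ this bound tends to zero by (A5). We work on the event that both statements hold.

Fix $\theta>\theta_q$ with $A(\theta)<\alpha+\epsilon$. Given $f$, let $G=f_0+\sum_jg_j$. By (4),
$$\|G(U)\|_n^2+h^4\sum_j\|g_j''\|^2\le C\|f\|_n^2.\tag{15}$$
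We claim that $\max_j(\operatorname{osc}g_j)^2\le Ch^{-A(\theta)}\|f\|_n^2$. After scaling and relabelling we may assume that $\max_j\operatorname{osc}g_j=\operatorname{osc}g_1=1$.

Put $w=\min\{1,\|g_1''\|^{-2/3}\}$. Every interval of length $w$ contains a point where $|g_1'|\le1/w$. Hence $\sup|g_1'|\le1/w+\sqrt w\,\|g_1''\|\le2/w$. There are two cases.

* If $w\le h^{2/(2+\theta)}$, then $h^4\|g_1''\|^2=h^4w^{-3}\ge h^{A(\theta)}$ by (12).
* If $w>h^{2/(2+\theta)}$, then $w\ge h$. By Lemma 3, $|G|>cw^\theta$ at a fraction at least $cw-h^{3/2}\ge cw/2$ of the sample points. So $\|G(U)\|_n^2\ge cw^{1+2\theta}\ge ch^{A(\theta)}$.

In both cases (15) proves the claim.

Since $f_j$ is centred, Lemma 1 gives $\|f_j\|_n\le\operatorname{osc}g_j+C\sqrt{v_j}$ for $1\le j\le d$. The slopes are bounded by (5), and $f_0=f-\sum_{k\ge1}f_k$. This proves the lemma for large $n$. ∎

We now define $p^{(q)}$. For a partition $\mathcal J$ of $(0,1)$ into intervals, up to a null set, put
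$$p^{(q)}(x)=\sum_{J\in\mathcal J}|J|^{-1}\,1\{x_1\in J,\ x_2\in J\}.$$
All marginals are uniform. For $q\ge2$ let $\mathcal J$ consist of the two halves of $(0,1)$, so that $p^{(q)}\le2$. For $q<2$ divide $(\frac12,1)$, from right to left, into intervals of lengths
$$\ell_i\propto\{i\log^2(i+1)\}^{-1/(2-q)},\qquad i\ge1,$$
and reflect them about $\frac12$. Then $\int(p^{(q)})^q=2\sum_i\ell_i^{2-q}<\infty$.

**Lemma 5.** *Assume (A1) and (A5), and let $p=p^{(q)}$. Put $S=\operatorname{sign}(U_1-\frac12)=\operatorname{sign}(U_2-\frac12)$. There is $\phi=\phi_0+\dots+\phi_{2d}$ such that, for every $\epsilon>0$, $\|\phi\|_n^2\le h^{\alpha-\epsilon}$ with probability tending to one. Moreover $\phi_1-S/2$, $\phi_2+S/2$ and all other components of $\phi$ have norm $o_P(1)$.*

*Proof.* Let $\chi$ be a smooth nondecreasing function that equals $0$ on $(-\infty,-\frac12]$ and $1$ on $[\frac12,\infty)$. Put
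$$w=h^{2/(2+\theta_q)}\ge h,\qquad\psi(x)=\chi\Big(\frac{x-1/2}w\Big)-\frac12,\qquad\phi=[\psi,\psi']_1-[\psi,\psi']_2 .$$
By Lemma 1(ii) and (12), the squared distance between $\phi$ and $\psi(U_1)-\psi(U_2)$ is at most $Ch^4w^{-3}=Ch^\alpha$.

The difference $\psi(X_{i1})-\psi(X_{i2})$ vanishes unless one of the two arguments is within $w/2$ of $\frac12$. This has probability at most $2w$. The difference is always at most one in absolute value.

For $q<2$ it is smaller. The interval of length $\ell_i$ has distance at least $i\ell_{2i}=\ell_i^{\,q-1+o(1)}$ from $\frac12$. So the intervals that come within $w$ of $\frac12$ have length at most $w^{1/(q-1)-o(1)}=w^{1+\theta_q-o(1)}$. Since $|\psi'|\le C/w$, the difference is at most $w^{\theta_q-o(1)}$.

In both cases its second moment is at most $w^{1+2\theta_q-o(1)}=h^{\alpha-o(1)}$. Markov's inequality gives the first claim.

For $j=1,2$ we have $\psi(Z_j)=S/2$ unless $|U_j-\frac12|\le2w$. Also $E_nS=o_P(1)$. This proves the claims for $\phi_0,\phi_1,\phi_2$. The two slope components have norm at most $Ch\|\psi'\|\le C\sqrt h$, and the remaining components vanish. ∎

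*Proof of Theorem 2.* Part (i) follows from Lemma 4 and Proposition 1(a). For (ii), the sample is stable with probability tending to one by Lemma 4. Lemmas 2 and 5 then give $c\le N^*h^{\alpha-\epsilon}$. Since $\epsilon$ is arbitrary, constants can be absorbed in both parts. ∎

For Theorem 3 we need one more fact about projections. It is also proved in Appendix B.

**Proposition 3.** *For all $f=f_0+\dots+f_{2d}$ and $r\ge1$, with an absolute constant $C$,*
$$\sum_{t=0}^{r-1}\|Q^tf\|_n^2\le Cd^2\log(r+1)\Big(\sum_k\|f_k\|_n\Big)^2 .$$

*Proof of Theorem 3.* (i) Let $\varepsilon_i=Y_i-E[Y_i\mid X_i]$ and $\varepsilon=\varepsilon_I$. We first show that
$$\sup\{\langle\varepsilon,f\rangle_n:f\in\mathcal H_{add},\ \|f\|_n\le1\}=O_P((nh)^{-1/2}).\tag{16}$$
Write $f=f^\circ+\sum_j[a_j-g_j,b_j-g_j']_j$. By Lemma 1 and (4), $\|a_j-g_j\|+h\|b_j-g_j'\|\le C$ and $\|f^\circ\|_n\le C$.

The element $f^\circ=f_0+\sum_j[g_j,g_j']_j$ lies in a space of dimension at most $C/h$ that depends only on the covariates. Given the covariates, the inner product of $\varepsilon$ with a unit vector of this space has second moment at most $C/n$. This bounds the contribution of $f^\circ$ as required.

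For the remaining terms use the Cauchy–Schwarz inequality and
$$E\int_0^1\Big\{\frac1n\sum_i\varepsilon_i\Big(\frac{X_{ij}-x}h\Big)^lk_h(X_{ij},x)\Big\}^2dx\le\frac C{nh},\qquad l=0,1 .$$
This proves (16).

Put $\tilde m=m_0+\sum_j[m_j,m_j']_j$. Then $\|Y-\varepsilon-\tilde m\|_n\le Ch^2$. Since $\hat m$ is a projection, (16) and (A5) give $\|\hat m-\tilde m\|_n=O_P(h^2)$. As $\alpha<4$, Lemma 4 shows that every component of $\hat m-\tilde m$ has norm $o_P(1)$. The $j$th level of $\tilde m$ is $m_j-E_nm_j(Z_j)$, and $E_nm_j(Z_j)=o_P(1)$. So $\hat m_j$ is consistent.

By Theorem 2(i), applied with $\epsilon/2$, the error $\|\hat m^{[r_n]}-\hat m\|_n$ decreases faster than every power of $h$, in probability. Lemma 4 transfers this to the components.

(ii) Let $e^{[r]}=\hat m-\hat m^{[r]}=Q^r\hat m$, and take $\phi$ from Lemma 5. We follow the quantity
$$J_r=\sum_l\langle e_l^{[r]},\phi_l+\dots+\phi_{2d}\rangle_n .$$
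By (2), $J_r-J_{r+1}=\langle e^{[r]},\phi\rangle_n$. The components of $\hat m$ have norm $O_P(1)$ by the proof of (i). Proposition 3 and Lemma 5, applied with $\epsilon/2$, give
$$|J_{r_n}-J_0|\le\|\phi\|_n\sqrt{r_n\log(r_n+1)}\;O_P(1)=o_P(1).\tag{17}$$

By Lemma 5, $\phi_l+\dots+\phi_{2d}$ has norm $o_P(1)$ for $l\ne2$, and for $l=2$ it is within $o_P(1)$ of $-S/2$. Since $\hat m_2$ is consistent,
$$J_0=-\tfrac12\langle U_2-\tfrac12,S\rangle_n+o_P(1)=-\tfrac18+o_P(1).$$
Let $D=\max_{1\le j\le d}\|e_j^{[r_n]}\|_n$. We have $\|e^{[r_n]}\|_n\le\|\hat m\|_n=O_P(1)$. By (4) and (5), every component of $e^{[r_n]}$ therefore has norm at most $CD+O_P(1)$. Hence
$$|J_{r_n}|\le D/2+o_P(1)(1+D).$$
With (17) this gives $D\ge1/4-o_P(1)$. The claim follows from Lemma 1(i) and the consistency of $\hat m$. ∎

## Appendix A. Proof of Lemma 1

By (A1), $k_h\le C/h$, and $k_h(u,x)\ge c/h$ for $|u-x|\le h/2$. With (A2) it follows that the density of $Z_j$ is at most $C$.

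For an affine function $\ell$ put $|\ell|_x^2=\ell(x)^2+h^2(\ell')^2$. The interval $[x-h/4,x+h/4]\cap(0,1)$ has length at least $h/4$. We have $|\ell|\ge c|\ell|_x$ throughout its first fifth or throughout its last fifth, because the values at one point of each bound $|\ell|_x$. So (A2) gives
$$\frac1n\sum_{i:|X_{ij}-x|\le h/4}\ell(X_{ij})^2\ge ch\,|\ell|_x^2.\tag{18}$$

(i) Let $\ell_x(u)=a(x)+b(x)(u-x)$. Then
$$\|[a,b]_j\|_n^2=\int_0^1\frac1n\sum_i\ell_x(X_{ij})^2k_h(X_{ij},x)\,dx .$$
The lower bound follows from (18). The upper bound follows from $|U_j-Z_j|\le h$ and the bound on the density of $Z_j$.

(ii) The squared Taylor remainder is at most $2h^3\int_{|u-Z_j|\le h}g''(u)^2du$. Take expectations.

(iii) Let $v=E_n\operatorname{Var}([a,b]_j\mid I)$. By (18),
$$2v=\iint\frac1n\sum_i(\ell_x-\ell_y)(X_{ij})^2k_h(X_{ij},x)k_h(X_{ij},y)\,dx\,dy\ge\frac ch\iint_{|x-y|\le h/4}|\ell_x-\ell_y|_x^2\,dx\,dy .$$
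Divide $(0,1)$ into $M=\lceil8/h\rceil$ equal cells $J_1,\dots,J_M$. Let $\bar\ell_s$ be the average of $\ell_x$ over $x\in J_s$. Put $D_s=|\bar\ell_{s+1}-\bar\ell_s|_{s/M}$ for $1\le s<M$, and $D_0=D_M=0$. Points in the same or adjacent cells are at most $h/4$ apart, and their norms $|\cdot|_x$ are equivalent. Jensen's inequality gives
$$\sum_s\int_{J_s}|\ell_x-\bar\ell_s|_x^2\,dx+h\sum_sD_s^2\le Cv.\tag{19}$$
With $\chi$ as in the proof of Lemma 5, define
$$g(u)=\bar\ell_1(u)+\sum_{s=1}^{M-1}\chi(Mu-s)\,(\bar\ell_{s+1}-\bar\ell_s)(u).$$
The functions of this form make up a linear space $\mathcal S_h$ of dimension at most $2M$. On $J_s$,
$$|g-\bar\ell_s|+h|g'-\bar\ell_s'|+h^2|g''|\le C(D_{s-1}+D_s).$$
Since $a(x)=\ell_x(x)$ and $b(x)=\ell_x'$, the claim follows from (19). ∎

## Appendix B. Proofs of Propositions 1, 2 and 3

*Proof of Proposition 1.* (a) Take $e=f$ in (2). The Cauchy–Schwarz inequality gives
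$$\|f\|_n^4\le(\|f\|_n^2-\|Qf\|_n^2)\,K\|f\|_n^2 .$$
So $\|Qf\|_n^2\le(1-1/K)\|f\|_n^2$, and $N\le\lceil K\log4\rceil\le3K$.

(b) From $\|f\|_n^2=\sum_k\langle\mathcal P_kf,f_k\rangle_n$ we get $\sum_k\|\mathcal P_kf\|_n^2\ge\|f\|_n^2/K$. This is the first claim. Choosing the best $k$ at each step gives the second. ∎

*Proof of Proposition 2.* On the orthogonal direct sum of the $\mathcal H_k$ define
$$(Ly)_k=\mathcal P_k\sum_{l\le k}y_l,\qquad(Ry)_k=\mathcal P_k\sum_{l>k}y_l .$$
The operator $L$ is triangular with unit diagonal. One cycle acts on the tuple of error components by $M=-L^{-1}R$. Stability and Proposition 1 imply that $M^r\to0$ geometrically.

By (3) and the Riesz representation theorem there is $e\in\mathcal H_{add}$ with $\|e\|_n\le\delta$ and
$$\mathcal P_ke=\mathcal P_k\Big(\sum_{l\le k}f_l+z\sum_{l>k}f_l\Big)\qquad\text{for all }k .$$
In terms of the tuples $\mathbf e,\mathbf f$ of components, this reads $(L+R)\mathbf e=(L+zR)\mathbf f$. Thus $(1-zM)\mathbf f=(1-M)\mathbf e$, and
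$$\mathbf f=\sum_{r\ge0}z^r(M^r-M^{r+1})\mathbf e .$$
By (2), the $r$th term has squared norm $\|Q^re\|_n^2-\|Q^{r+1}e\|_n^2$. The terms with $iN\le r<(i+1)N$ therefore have total norm at most $\sqrt N\,2^{-i}\delta$. Summing over $i\ge0$ proves the claim. ∎

*Proof of Proposition 3.* Complexify the spaces, and put $a=\sum_k\|f_k\|_n$ and $d_*=2d+1$. For $|z|<1$ let $u=\sum_{t\ge0}z^tQ^tf$, so that $f=u-zQu$. Let $s_k$ be the steps of a cycle started from $u$, and put $D=\|u\|_n^2-\|Qu\|_n^2$.

Since $\mathcal P_ku=\mathcal P_k(s_0+\dots+s_k)$, we have $\|\mathcal P_ku\|_n\le\sum_l\|s_l\|_n\le\sqrt{d_*D}$. Hence
$$|\langle f,u\rangle_n|\le a\sqrt{d_*D},\qquad|\langle u-Qu,u\rangle_n|=\Big|\sum_k\langle s_k,\mathcal P_ku\rangle_n\Big|\le d_*D .$$
Also $|\langle f,u\rangle_n|\ge\|u\|_n^2-\|u\|_n\|Qu\|_n\ge D/2$, so $D\le4d_*a^2$. The identity
$$\langle f,u\rangle_n=(1-z)\|u\|_n^2+z\langle u-Qu,u\rangle_n$$
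now gives $\|u\|_n^2\le6d_*^2a^2/|1-z|$.

Average this inequality over the circle $|z|=1-1/(2r)$. By Parseval's identity the left side is at least $\frac14\sum_{t<r}\|Q^tf\|_n^2$. The average of $1/|1-z|$ is at most $C\log(r+1)$. ∎
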